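# A Polynomial Time Isomorphism Algorithm for Graphs of Bounded Thinness, with an Application to Minimally Generalized Graph Patterns

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Graphs of thinness at most $k$ generalize interval graphs. They include the graphs that arise when intervals come from $k$ libraries and overlaps are recorded only for some pairs of libraries. This paper shows that, for every fixed $k$, their isomorphism problem is solvable in polynomial time, with no representation given. The algorithm works on every class of bounded *ladder-width*, a new parameter that is also bounded on circular-arc graphs and on graphs of bounded rank-width. As an application, for linear graph patterns with a fixed bound on the number of variables, matching and finding a minimally generalized pattern take polynomial time on all these classes. Without that bound, matching is NP-complete for graphs of thinness at most 19.

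**key words:** *graph isomorphism, thinness, probe interval graphs, coherent configurations, graph structured patterns*

## 1. Introduction

A graph is *$k$-thin* if its vertices can be linearly ordered and divided into $k$ classes with the following property: if $a<b<c$, the vertices $a$ and $b$ are in one class, and $ac$ is an edge, then $bc$ is an edge. The least such $k$ is the *thinness* [21]. The 1-thin graphs are the interval graphs.

Larger values of $k$ arise from incomplete overlap information. Suppose that DNA fragments come from $k$ libraries, and that overlaps are tested only for certain pairs of libraries. Ordering the fragments by their right ends shows that the observed graph is $k$-thin. In particular, probe interval graphs are 2-thin.

Yamasaki and Shoudai [28] introduced linear interval graph patterns. They gave polynomial time algorithms for matching them and for finding a minimally generalized one, and they named probe interval, chordal and outerplanar graphs as further targets. Their algorithms extend the PQ-tree isomorphism test of Lueker and Booth [19]. Every further extension also needs an isomorphism test, since a pattern without variables matches exactly the graphs isomorphic to it. The basic question is therefore whether isomorphism stays tractable when overlap information is incomplete. The difficulty is that the libraries are not part of the input, and an isomorphism need not respect them.

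Our main result (Theorem 2) is a deterministic polynomial time isomorphism test for every class of bounded ladder-width, and hence for $k$-thin graphs for every fixed $k$. To our knowledge, no such test was known for any $k\ge2$.

The algorithm refines a vertex partition by eigenspaces of small dimension for as long as possible. When it cannot continue, we complement the edges in every dense pair of classes. The central fact (Theorem 1) is that the resulting graph is disconnected, which permits recursion.

We then solve both problems of [28] on graphs of bounded ladder-width, for linear patterns with boundedly many variables (Theorems 4 and 5). This covers probe interval graphs, outerplanar graphs and chordal graphs of bounded leafage. For matching, the bound on the number of variables cannot be dropped in general unless P = NP (Theorem 3).

Several special cases of the main theorem were known, by different methods:

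- Grohe and Schweitzer [15] and Grohe and Neuen [14] treated graphs of bounded rank-width.
- Krawczyk [18] treated circular-arc graphs.
- Arvind et al. [1] treated chordal graphs of bounded leafage.
- Uehara [26] treated probe interval graphs.

We do not improve their running times. For general graphs, Babai's quasipolynomial bound [2] has recently been lowered [16], [29], but not to a polynomial.

We borrow several ideas. Measuring cuts by matchings and their complements comes from [27] and [9]. Complementing edges between color classes to obtain components is used in [14]. Small eigenspaces were applied to isomorphism in [4] and [10], and our mixing lemma follows Gowers [13]. Tracking a refinement by a group with restricted composition factors follows Luks [20], Miller [22] and Neuen [23].

Section 2 defines ladder-width. Section 3 proves the disconnectedness theorem, and Sect. 4 gives the isomorphism algorithm. Sections 5 and 6 deal with patterns, and Sect. 7 lists open problems.

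## 2. Ladder-Width

Graphs are finite, simple and nonempty. We write $G(u,v)=1$ if $u$ and $v$ are adjacent in $G$, and $G(u,v)=0$ otherwise. A *layout* of $G$ is a tree $T$ of maximum degree at most 3 whose leaves are the vertices of $G$. Deleting an edge of $T$ divides $V(G)$ into two sides. This division is a *cut* of $T$.

**Definition 1:** Let $a_1,\dots,a_m$ lie on one side of a cut and $b_1,\dots,b_m$ on the other. They form a *matching of order $m$* if $G(a_i,b_j)=1$ exactly when $i=j$. They form a *co-matching of order $m$* if $G(a_i,b_j)=1$ exactly when $i\ne j$.

A *ladder of order $m$* in $T$ consists of distinct vertices $u_{ir},v_{ir}$ $(1\le i,r\le m)$ such that

1. $G(u_{ir},v_{js})=1$ if and only if $i\le j$, and
2. the *rows* $R_r=\{u_{ir},v_{ir}\mid 1\le i\le m\}$ lie in pairwise disjoint subtrees of $T$.

Adjacencies that are not mentioned are arbitrary.

**Definition 2:** The *ladder-width* $\mathrm{lw}(G)$ is the least $k\ge1$ such that some layout of $G$ has no matching, co-matching or ladder of order $k+1$.

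By restricting a layout, we see that ladder-width does not increase on induced subgraphs.

A vertex ordering gives a layout in which the leaves are attached, in order, to the nodes of a path. Each of its cuts separates a prefix or a single vertex. The rows of a ladder occupy disjoint intervals of the ordering, so we may number them so that $R_1<R_2<\cdots$.

**Lemma 1:** If $G$ is $k$-thin or has rank-width at most $k$, then $\mathrm{lw}(G)\le k+1$. If $G$ is a circular-arc graph, then $\mathrm{lw}(G)\le3$.

*Proof.* Let $G$ be $k$-thin, and use its ordering. Two vertices of one class in a prefix have nested neighborhoods outside the prefix. So matchings and co-matchings have order at most $k$. In a ladder of order $k+2$, some $u_{ii}$ and $u_{jj}$ with $i<j\le k+1$ are in one class. The later vertex $v_{i,k+2}$ is adjacent to $u_{ii}$ but not to $u_{jj}$, which is impossible.

Rank-width at most $k$ means that, in some layout, the adjacency matrix of every cut has rank at most $k$ over $GF(2)$. A matching or co-matching of order $m$ has rank at least $m-1$. In a ladder of order $m$, some cut separates $R_1$ from $R_2$, and the triangular matrix $(G(u_{i1},v_{j2}))$ has rank $m$.

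Finally, take an arc model with distinct endpoints in which no arc is the whole circle. Open the circle at a point that is not an endpoint. If the arc of $v$ avoids this point, give $v$ type 0 and let $[l_v,r_v]$ be the arc. Otherwise give $v$ type 1 and let $[l_v,r_v]$ be the complementary interval. Order the vertices by $r_v$. For $a<b$, the following hold.

- If $a$ has type 1, then $a$ and $b$ are adjacent.
- If both have type 0, they are adjacent if and only if $l_b<r_a$.
- If $a$ has type 0 and $b$ has type 1, they are adjacent if and only if $l_a<l_b$.

Thus vertices of one type outside a prefix have nested neighborhoods in it, and matchings and co-matchings have order at most 2. In a ladder of order 4, each of $u_{21}<u_{32}<v_{23}$ has a non-neighbor in $R_4$, so all three have type 0. Then the edge $u_{21}v_{23}$ forces the edge $u_{32}v_{23}$, a contradiction. □

The next lemma shows that bounded ladder-width survives the loss of overlap information.

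**Lemma 2:** Let $\mathrm{lw}(G)\le k$, and color $V(G)$ with $c$ colors. Let $G^\circ$ be a graph on $V(G)$ in which the adjacency of distinct $u,v$ is a function of $G(u,v)$ and their colors. Then $\mathrm{lw}(G^\circ)$ is bounded in terms of $k$ and $c$.

*Proof.* Keep the layout. A sufficiently large matching or co-matching of $G^\circ$ contains one of order $k+2$ in which the $a_i$ have one color and the $b_i$ have one color. The same holds for the $u_{ir}$ and $v_{ir}$ of a ladder, by the bipartite Ramsey theorem applied to the pairs $(i,r)$. For these two colors the function is not constant, so it is the identity or the negation.

Negation exchanges matchings and co-matchings. A negated ladder of order $k+2$ contains the ladder $u'_{ir}=v_{ir}$, $v'_{ir}=u_{i+1,r}$ of order $k+1$. Every case contradicts the choice of the layout. □

## 3. Quasirandom Partitions

A *coherent configuration* on $V$ is a partition of $V\times V$ into *basis relations* with three properties. The diagonal is a union of basis relations. The transpose of a basis relation is a basis relation. The linear span of their 0/1 matrices is closed under multiplication.

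The diagonal basis relations divide $V$ into *fibers*. Each basis relation lies in a product $X\times Y$ of fibers and is *biregular*: its matrix on $X\times Y$ has constant row sums and constant column sums. A union of basis relations is called a *relation of the configuration*.

For a fiber $X$, let $\mathcal A_X$ be the complex algebra spanned by the basis relations in $X\times X$. It is closed under conjugate transposition and hence semisimple. Its primitive central idempotents are orthogonal projections whose sum is the identity. One of them projects onto the constant vectors, and we call the others *nontrivial*.

**Definition 3:** A partition $\mathcal P$ of $V(G)$ is *$\rho$-quasirandom* if it is the set of fibers of a coherent configuration in which adjacency in $G$ is a relation and every nontrivial idempotent of every fiber has rank greater than $\rho$.

**Definition 4:** For classes $X,Y$ of a partition $\mathcal P$, possibly equal, let $\varphi(X,Y)=1$ if more than half of the pairs in $X\times Y$ are adjacent, and let $\varphi(X,Y)=0$ otherwise. The *flipped graph* $F=F(G,\mathcal P)$ is given by
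$$F(x,y)=G(x,y)\oplus\varphi(X,Y)\qquad(x\in X,\ y\in Y,\ x\ne y).$$

The *measure* of a set $A$ in $X$ is $\mu_X(A)=|A\cap X|/|X|$. The *density* of $R\subseteq X\times Y$ is $|R|/(|X||Y|)$.

**Lemma 3:** In a configuration as in Definition 3, let $R\subseteq X\times Y$ be a relation of density $p$. For all $A\subseteq X$ and $B\subseteq Y$,
$$\left|\frac{|R\cap(A\times B)|}{|X||Y|}-p\,\mu_X(A)\mu_Y(B)\right|\le\rho^{-1/4}.$$

*Proof.* Let $P$ be a nontrivial idempotent of $X$. Then $P\mathcal A_X$ is a full matrix algebra of some degree $a$, and the range of $P$ is a sum of $m$ copies of its $a$-dimensional module.

Fix $x\in X$, with unit vector $e_x$. The map $M\mapsto Me_x$ is injective on $\mathcal A_X$, because every basis relation in $X\times X$ meets column $x$. Hence $a^2\le am$, and so $m^2\ge am>\rho$. It follows that every eigenvalue of a Hermitian member of $\mathcal A_X$, on the space orthogonal to the constants, has multiplicity greater than $\sqrt\rho$.

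Let $M$ be the matrix of $R$ with $p$ subtracted from every entry. Then $MM^T$ lies in $\mathcal A_X$, annihilates the constants, and has trace at most $|X||Y|$. Therefore $\|M\|^2\le|X||Y|/\sqrt\rho$. Apply this bound to the characteristic vectors of $A$ and $B$. □

We use two elementary facts.

**(B)** A tree of maximum degree at most 3 with at least two marked leaves has an edge with at least a third of the marked leaves on each side.

**(D)** If a bipartite graph has no matching of order $m$ in the sense of Definition 1, then the non-isolated vertices of either side are dominated by fewer than $m$ vertices of the other side. Indeed, the members of a minimal dominating set have private neighbors, and these form a matching.

**Theorem 1:** For every $k\ge1$ there is an integer $\rho$ with the following property. If $G$ has at least two vertices, $\mathrm{lw}(G)\le k$, and $\mathcal P$ is $\rho$-quasirandom, then $F=F(G,\mathcal P)$ is disconnected.

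*Proof.* Put $q=k+1$. By Ramsey's theorem, choose $w\ge q+2$ such that every coloring of the pairs of a $w$-set with 8 colors has a monochromatic subset of size $q+2$. Put
$$\delta=3^{-q},\qquad s=2qw,\qquad \eta=\frac{\delta}{2s},\qquad \varepsilon=\frac\eta2 .$$
Choose $\rho$ so large that
$$\tau:=\rho^{-1/4}<\min\{\eta\delta^2/4,\ (\varepsilon/4)^{q+3}\}.$$
Fix a layout $T$ with no matching, co-matching or ladder of order $q$.

A vertex that forms a fiber by itself is adjacent to all or none of each other fiber, so it is isolated in $F$. We may thus assume that every fiber has a nontrivial idempotent, and hence more than $\rho$ vertices.

**Claim 1.** Every $F$-neighborhood has measure less than $\varepsilon$ in every fiber. Consequently, every closed $F$-neighborhood has measure less than $\eta$.

By biregularity, it suffices to show that the density $p$ of adjacency in a product $X\times Y$ of fibers is not in $[\varepsilon,1-\varepsilon]$. Suppose that it is. By (B), there are $X'\subseteq X$ and $Y'\subseteq Y$ on opposite sides of a cut, with measures at least $1/3$ and $1/2$.

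We choose $x_1,\dots,x_q\in X'$ successively so that each of the $2^i$ adjacency patterns to $x_1,\dots,x_i$ occurs on a subset of $Y'$ of measure at least $(\varepsilon/2)^i/2$. Let $W$ be one of these subsets. By Lemma 3, the vertices of $X$ with fewer than $\varepsilon|W|/2$ neighbors in $W$ have measure at most $2\tau/(\varepsilon\mu_Y(W))$. The same bound holds for non-neighbors. So the unsuitable choices for $x_{i+1}$ have total measure at most $2\tau(4/\varepsilon)^{q+1}<1/3$, and the process continues.

In the end every pattern occurs. This gives a matching of order $q$, a contradiction that proves Claim 1.

Now fix a fiber $X_0$. Applying (B) repeatedly, delete $q-1$ edges of $T$ so that the resulting subtrees divide $V(G)$ into *parts* $A_1,\dots,A_q$ with $\mu_{X_0}(A_r)\ge3\delta$ for all $r$. The cuts of the deleted edges are the *chosen cuts*. Any two parts are separated by a chosen cut.

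Call a fiber $Y$ *spread* if $\mu_Y(A_r)\ge\delta$ for all $r$. Let $F^*$ be the subgraph of $F$ induced by the union of the spread fibers.

**Claim 2.** There is a set $S$ of at most $s$ vertices of $F^*$ such that both ends of every $F^*$-edge between different parts have an $F^*$-neighbor in $S$.

By (D), it suffices to show that $F^*$ has no matching $a_1b_1,\dots,a_wb_w$ across a chosen cut. Suppose that it has one, and let $U_i$ and $V_i$ be the fibers of $a_i$ and $b_i$. Color each pair $i<j$ by the triple $(\varphi(U_i,V_i),\varphi(U_i,V_j),\varphi(U_j,V_i))$. Take a monochromatic set of size $q+2$, discard its last index, and renumber. There are then constants $\alpha,\beta,\gamma$ such that, for $i,j\le q+1$,
$$\varphi(U_i,V_j)=\begin{cases}\alpha&(i=j),\\ \beta&(i<j),\\ \gamma&(i>j).\end{cases}$$

Choose $u_{ir}\in U_i\cap A_r$ and $v_{ir}\in V_i\cap A_r$ for $i\le q+1$ and $r\le q$, all distinct and pairwise nonadjacent in $F$. A greedy choice succeeds by Claim 1, since $2q(q+1)\eta<\delta$. Then $G(u_{ir},v_{jr'})=\varphi(U_i,V_j)$ for all indices. There are three cases.

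- If $\alpha=\beta=\gamma$, the $a_i$ and $b_i$ form a matching or co-matching in $G$.
- If $\alpha\ne\beta=\gamma$, the $u_{i1}$ and $v_{i2}$ form a matching or co-matching in $G$ across a cut that separates $A_1$ from $A_2$.
- If $\beta\ne\gamma$, reverse the indices if necessary so that $\beta=1$. For $\alpha=1$, the $u_{ir},v_{ir}$ with $i\le q$ form a ladder. For $\alpha=0$, the $u_{ir},v_{i+1,r}$ with $i\le q$ do.

Each of these has order at least $q$. This contradiction proves Claim 2.

**Claim 3.** Every component of $F^*$ has measure less than $\eta$ in every spread fiber.

For spread fibers $X,Y$, let $R_\ell(X,Y)$ be the set of pairs in $X\times Y$ at distance at most $\ell$ in $F^*$. Adjacency in $F^*$ is a relation of the configuration, and therefore so is $R_\ell(X,Y)$. If the claim fails, then by biregularity one of these relations has density at least $\eta$. Choose such a triple $(\ell,X,Y)$ with $\ell$ minimum over all spread $X$ and $Y$. Claim 1 gives $\ell\ge2$.

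By minimality and biregularity, the ball of radius $\ell-1$ around a vertex of $S$ has measure less than $\eta$ in both $X$ and $Y$. Hence the vertices of $X\cap A_1$ at distance at least $\ell$ from $S$ have measure at least $\delta-s\eta=\delta/2$. The same holds for $Y\cap A_2$. Since $\eta\delta^2/4>\tau$, Lemma 3 gives two such vertices $x\in A_1$ and $y\in A_2$ joined by an $F^*$-path of length at most $\ell$.

This path has an edge between different parts. Both ends of that edge have neighbors in $S$, so they are at distance at least $\ell-1$ from both $x$ and $y$. The path therefore has length at least $2\ell-1>\ell$. This contradiction proves Claim 3.

It remains to deal with the fibers that are not spread. Call two distinct fibers *linked* if $F$ has an edge between them. Let $\mathcal Y$ be the set of fibers reachable from $X_0$ by a chain of linked spread fibers. Let $W_r$ be the union of the components of $F^*$ that are contained in $A_r$.

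A component of $F^*$ that meets two parts contains a vertex of $S$. By Claim 3,
$$\mu_{X_0}(W_r)\ge3\delta-s\eta\ge2\delta .$$
If $Y$ and $Z$ are linked spread fibers, counting the $F$-edges between them inside $W_r$ gives $\mu_Y(W_r)=\mu_Z(W_r)$. Thus $\mu_Y(A_r)\ge2\delta$ for all $Y\in\mathcal Y$ and all $r$.

Let $Z$ be any fiber linked to some $Y\in\mathcal Y$. An $F$-matching with its $a_i$ in $Y$ and its $b_i$ in $Z$ is a matching or co-matching of $G$. By (D) and Claim 1, the vertices of $Y$ that have an $F$-neighbor in $Z$ across some chosen cut have measure at most $2q^2\varepsilon<\delta$. So a subset of $Y\cap A_r$ of measure at least $\delta$ has all its $F$-neighbors in $Z$ inside $A_r$. Biregularity gives $\mu_Z(A_r)\ge\delta$. Hence $Z$ is spread and belongs to $\mathcal Y$.

No edge of $F$ therefore leaves $\bigcup\mathcal Y$, and $W_1\cap\bigcup\mathcal Y$ is a union of components of $F$. It is nonempty and avoids $A_2$. □

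## 4. Isomorphism Testing

Fix $k$, and take $\rho$ from Theorem 1. A nontrivial idempotent is *small* if its rank is at most $\rho$. By Jordan's theorem [17], there is a constant $d$ such that every finite subgroup of $GL_\rho(\mathbb C)$ has an abelian normal subgroup of index at most $d$.

Call a finite group *restricted* if its nonabelian composition factors have order at most $d$. Subgroups, quotients and extensions of restricted groups are restricted. A *restricted coset* from $D$ to $D'$ is either empty or a set $\sigma\Gamma$, where $\sigma:D\to D'$ is a bijection and $\Gamma\le\mathrm{Sym}(D)$ is restricted. Maps are composed from right to left, and groups are given by generators. A *string* on $D$ is a function on $D$.

We use the following known results.

1. For any permutation group, polynomial time suffices to compute orbits, minimal block systems, pointwise stabilizers, and kernels, images and preimages under actions. It also suffices to decide whether two tuples lie in one orbit [25].
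2. A primitive restricted group of degree $b$ has order at most $b^c$, where $c$ depends only on $d$ [3].
3. For a restricted coset $\Theta$ and strings $t,t'$, the coset $\{\theta\in\Theta\mid t'\theta=t\}$ is computable in polynomial time [20], [5]. We call this *Luks's algorithm*. Through the action on pairs, it also applies to binary relations.

The next lemma adapts Miller's hypergraph algorithm [22]. Related algorithms for sets of cosets appear in [24].

**Lemma 4:** Let $\Theta$ be a restricted coset from $D$ to $D'$, and let $\Lambda\le\mathrm{Sym}(\Sigma)$ be any group. Let $t_i:D\to\Sigma$ and $t'_i:D'\to\Sigma$ $(1\le i\le m)$ be strings. The coset of all $\theta\in\Theta$ for which the multisets of orbits $\{\Lambda t_i\}$ and $\{\Lambda t'_i\theta\}$ are equal is computable in polynomial time.

*Proof.* Call $\theta$ *correct on* $W\subseteq D$ if the multisets become equal when all strings are restricted to $W$. We solve the following task recursively. We are given a coset $\sigma\Gamma$ and disjoint $\Gamma$-invariant sets $W$ and $B$, where every member of the coset is correct on $W$. We must find the members that are correct on $W\cup B$. They form a coset or the empty set. Initially $W=\emptyset$ and $B=D$.

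If $\Gamma$ is intransitive on $B$, process its orbits in turn, adding each to $W$.

If $\Gamma$ is transitive and $|B|>1$, take a minimal block system, with $b\ge2$ blocks. The kernel of the action on the blocks has index at most $b^c$. For each coset of the kernel, process the blocks in turn, and then unite the results. This makes at most $b^{c+1}$ calls on sets of size $|B|/b$. So there are at most $|D|^{c+1}$ calls with $|B|=1$ in total.

Let $|B|=1$. The set $\Omega_0$ of the orbits $\Lambda(t_i|_W)$ is $\Gamma$-invariant, since all of $\sigma\Gamma$ is correct on $W$. Let $\Omega$ be the set of $\Lambda$-orbits of strings on $W\cup B$ whose restrictions belong to $\Omega_0$. Each contains an extension of some $t_i|_W$, so $|\Omega|\le m|\Sigma|$. By result 1, we can list $\Omega$ and compute the action of $\Gamma$ on it. The multisets given by the $t_i$ and the $t'_i\sigma$ on $W\cup B$ are two strings of multiplicities on $\Omega$. Luks's algorithm finishes the task. □

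**Definition 5:** An *instance* is a tuple $(G,\mathcal P,G',\mathcal P',\Theta)$, where $\mathrm{lw}(G)\le k$, $\mathcal P$ and $\mathcal P'$ are vertex partitions of $G$ and $G'$, and $\Theta$ is a restricted coset from $\mathcal P$ to $\mathcal P'$. A *solution* is an isomorphism from $G$ to $G'$ that maps classes onto classes according to a member of $\Theta$. The *answer* is the coset of those members of $\Theta$ that are induced by solutions.

Only the action on the classes is required to be restricted. The automorphism group of $G$ may well contain large symmetric groups.

**Lemma 5:** Given an instance, we can do one of the following in polynomial time:

- find that it has no solution;
- find that $\mathcal P$ is $\rho$-quasirandom; or
- construct an instance on the same graphs, with the same solutions and strictly finer partitions.

*Proof.* We perform the same constructions on $(G,\mathcal P)$ and $(G',\mathcal P')$. Every solution induces a bijection from each constructed set $D$ to its counterpart $D'$. Call $D$ *controlled* once we have computed a restricted coset that contains all these bijections. If corresponding sets have different sizes, or a coset becomes empty, there is no solution.

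The set $\mathcal P$ is controlled. Disjoint unions and products of controlled sets are controlled, using direct products of the groups. We also have the following rule.

(∗) Suppose that the members of $E$ are described by distinct strings on a controlled set, and that solutions respect these descriptions. Then $E$ is controlled.

To see this, apply Lemma 4 with trivial $\Lambda$, and let the resulting coset act on the strings.

*Step 1: the coherent configuration.* We run the Weisfeiler–Leman refinement. Let $D_0$ be the partition of the ordered pairs of vertices by their two classes and by whether they are equal, adjacent or neither. Its members are described by strings on $\mathcal P\times\mathcal P$. To obtain $D_{i+1}$, divide each member of $D_i$ according to the numbers
$$|\{z\mid (u,z)\in R,\ (z,v)\in R'\}|\qquad(R,R'\in D_i)$$
associated with its pairs $(u,v)$. The new members are described by strings on $D_i\sqcup(D_i\times D_i)$. After $|V(G)|^2$ rounds we have a coherent configuration $D$, and $D$ is controlled by (∗).

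*Step 2: the small idempotents.* The primitive central idempotents of each $\mathcal A_X$ are computable in polynomial time (cf. [11]). Indeed, linear algebra gives a rational basis $z_1,\dots,z_a$ of the center. For some integer $0\le\lambda\le a^3$, the matrix $\sum_i\lambda^iz_i$ has $a$ distinct eigenvalues, and the idempotents are its spectral projections. Their entries are algebraic numbers of polynomial degree and bit size, so they can be compared exactly in polynomial time.

Let $E$ be the set of small idempotents of all fibers, extended by zeros to $V(G)\times V(G)$. Each is constant on every basis relation and is thus a string on $D$. By (∗), $E$ is controlled.

*Step 3: their columns.* For $P\in E$ with fiber $X$, put $B_P=\{Pe_x\mid x\in X\}$. The inner products of these vectors are entries of $P$. An *isometry* is a bijection $B_P\to B_{P'}$ that preserves inner products. Each solution that maps $P$ to $P'$ induces one.

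A vector of $B_P$ is determined by its inner products with a spanning tuple of $\rho$ vectors. We can therefore list all isometries by trying all pairs of $\rho$-tuples. The group $O_P$ of isometries of $B_P$ embeds in $GL_\rho(\mathbb C)$, so it is restricted.

By Luks's algorithm, reduce the coset for $E$ to those maps that send each $P$ to some $P'$ with $B_{P'}$ isometric to $B_P$. Put $B=\bigsqcup_{P\in E}B_P$. Consider all bijections $B\to B'$ that induce a member of this coset and are isometries on every $B_P$. They form a coset. Its group maps onto a restricted group with kernel $\prod_PO_P$, so it is restricted. We obtain it by lifting the representative and the generators, and adding generators of the $O_P$. Hence $B$ is controlled.

*Step 4: the new partition.* Put two vertices in one class of $\mathcal Q$ if they lie in one fiber and have equal columns in every small idempotent of that fiber. A class is described by its diagonal basis relation and its columns, that is, by a 0/1 string on $D\sqcup B$. So $\mathcal Q$ is controlled by some coset $\Theta_{\mathcal Q}$.

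In $\Theta\times\Theta_{\mathcal Q}$, keep the pairs that respect the inclusion of classes of $\mathcal Q$ in classes of $\mathcal P$, and project to $\mathcal Q$. This gives an instance with the same solutions.

A nontrivial idempotent is nonzero and its columns sum to zero, so it has two different columns. Hence, if $\mathcal Q=\mathcal P$, then $\mathcal P$ is the set of fibers and $E$ is empty. In that case $\mathcal P$ is $\rho$-quasirandom. □

**Algorithm ISO$(G,\mathcal P,G',\mathcal P',\Theta)$**

1. If the graphs have different numbers of vertices, return $\emptyset$. If both have one vertex, return $\Theta$.
2. Apply Lemma 5 until $\mathcal P$ is $\rho$-quasirandom. If it reports that there is no solution, return $\emptyset$.
3. Reduce $\Theta$ to the maps that carry the function $\varphi$ of $G$ to that of $G'$. Find the components $Z_i$ of $F(G,\mathcal P)$ and $Z'_j$ of $F(G',\mathcal P')$.
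4. For all $i,j$, compute recursively the set $\Theta_{ij}$ of those $\theta\in\Theta$ for which some isomorphism $G[Z_i]\to G'[Z'_j]$ maps $X\cap Z_i$ onto $\theta(X)\cap Z'_j$ for every $X\in\mathcal P$.
5. Compute the set of $\theta\in\Theta$ for which some bijection $\pi$ between the components satisfies $\theta\in\Theta_{i\pi(i)}$ for all $i$. Return its action on the original partitions.

**Theorem 2:** For every fixed $k$, there is a deterministic polynomial time algorithm that decides, given vertex-colored graphs $G$ and $G'$ with $\mathrm{lw}(G)\le k$, whether they are isomorphic. No layout is required as input.

*Proof.* Start ISO with the color classes and the single color-preserving bijection between them. We show that ISO returns the answer of every instance in polynomial time.

*Correctness.* A solution preserves $\varphi$ and the flipped graph, so the map that it induces satisfies the condition of step 5. Conversely, let $\theta$ satisfy that condition, and unite the corresponding isomorphisms of components. Vertices $x\in X$ and $y\in Y$ in different components have $G(x,y)=\varphi(X,Y)$, and likewise in $G'$. Since $\theta$ preserves $\varphi$, the union is a solution.

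*Step 4.* By Luks's algorithm, find the members of $\Theta$ that map the classes meeting $Z_i$ onto the classes meeting $Z'_j$. Restrict them to these classes, call ISO on the induced subgraphs, and take the preimage of the answer.

*Step 5.* If $\alpha\in\Theta_{ij}$, $\beta\in\Theta_{i'j}$ and $\gamma\in\Theta_{i'j'}$, then $\gamma\beta^{-1}\alpha\in\Theta_{ij'}$. So the pairs $(i,j)$ with $\Theta_{ij}\ne\emptyset$ form disjoint complete bipartite graphs $I\times J$. Unless these cover all indices and each has $|I|=|J|$, the answer is empty.

For one of them, fix $i_0\in I$ and $j_0\in J$, and write $\Theta_{i_0j_0}=\beta\Lambda$ with $\Lambda\le\mathrm{Sym}(\mathcal P)$. Choose $\alpha_i\in\Theta_{ij_0}$ and $\gamma_j\in\Theta_{i_0j}$. The rule above gives $\Theta_{ij}=\gamma_j\Lambda\beta^{-1}\alpha_i$, and hence
$$\theta\in\Theta_{ij}\iff\Lambda\gamma_j^{-1}\theta=\Lambda\beta^{-1}\alpha_i .$$
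The existence of a suitable bijection $I\to J$ is thus the condition of Lemma 4, for the strings $t_i=\beta^{-1}\alpha_i$ and $t'_j=\gamma_j^{-1}$ over the alphabet $\mathcal P$. We apply that lemma to each $I\times J$ in turn.

*Running time.* Let the input graphs have $n$ vertices. Step 2 makes at most $n$ refinements, so a call takes polynomial time apart from its recursive calls. By Theorem 1, every $Z_i$ is a proper subset of the current vertex set, so the recursion has depth at most $n$. For the calls at any one depth, the products of the two vertex sets are pairwise disjoint subsets of $V(G)\times V(G')$. There are therefore at most $n^3$ calls. □

**Corollary 1:** For every fixed $k$, isomorphism is decidable in polynomial time, without a given representation, for

1. $k$-thin graphs;
2. graphs of simultaneous interval number at most $k$;
3. graphs obtained from a circular-arc graph by dividing its vertices into $k$ classes and deleting or complementing the edges within or between selected classes.

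*Proof.* The graphs in 2 are $2^k$-thin [6, Theorem 3.3]. Apply Lemmas 1 and 2 and Theorem 2. □

## 5. Graph Pattern Matching

We use the linear patterns of [28], without requiring the underlying graphs to be interval graphs.

**Definition 6:** A *linear graph pattern*, or simply a *pattern*, is a graph with a distinguished set of pairwise nonadjacent simplicial vertices, called *variables*. The other vertices are *constants*. For a variable $x$ of $g$ and a pattern $p$, we obtain $g[x/p]$ by deleting $x$ and joining every vertex of a copy of $p$ to every former neighbor of $x$.

The language $L(g)$ consists of the graphs obtained, up to isomorphism, by substituting arbitrary graphs independently for all variables. We say that $g$ *matches* the members of $L(g)$.

We begin with a hardness result. Suppose that the vertices of a graph are divided into *cells* $C_{ij}$ $(1\le i,j\le m)$, and that every edge joins horizontally or vertically neighboring cells. Its *filling* is obtained by making each cell a clique and joining $C_{ij}$ completely to $C_{i-1,j'}$ for all $j'>j$.

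**Lemma 6:** If each cell has at most $c$ vertices, the filling is $2c$-thin.

*Proof.* Order the cells row by row. Classify each vertex by its position in its cell and the parity of its row. Consider the earlier neighbors of $v\in C_{ij}$ in one class.

If the class has the parity of $i$, they are its earlier member in $C_{ij}$, if any, and possibly its member in $C_{i,j-1}$. Otherwise they are all its members in the cells $C_{i-1,j'}$ with $j'>j$, and possibly its member in $C_{i-1,j}$. In both cases they form a final segment of the members of the class that precede $v$. □

Lemma 6 also indicates why Sect. 4 uses groups. The Cai–Fürer–Immerman graphs over square grids, in the form of [12], have cells of size at most 8. No fixed dimension of the Weisfeiler–Leman algorithm distinguishes all their nonisomorphic pairs, even when cells are colored [8], [12]. The added edges depend only on the colors, so the same failure occurs for colored 16-thin graphs.

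**Theorem 3:** Deciding whether a linear graph pattern $g$ matches a graph $G$ is NP-complete, even if both are 19-thin.

*Proof.* A substitution and an isomorphism form a certificate. For hardness, we reduce from 3-colorability of a graph $H$ on $\{1,\dots,m\}$ with $m\ge2$.

Let $C_{ij}$ consist of the tuples $(i,j,a,b)$ with $a,b\in\{0,1,2\}$, where $a=b$ is required if $i=j$. Join vertices of horizontally neighboring cells if they agree in $a$, and vertices of vertically neighboring cells if they agree in $b$. Let $K$ be the filling.

An automorphism of $K$ that preserves the cells permutes the values of $a$ uniformly along each row, and those of $b$ uniformly along each column. The diagonal cells identify these permutations. So the cell-preserving automorphisms are exactly the maps
$$(i,j,a,b)\mapsto(i,j,\pi_i(a),\pi_j(b)),\qquad\pi_1,\dots,\pi_m\in\mathrm{Sym}(\{0,1,2\}).$$

Number the cells from 1, and attach $tm^2$ leaves to each vertex of the $t$-th cell. Call the result $K^+$. We make $g$ and $G$ from two copies of $K^+$. For each edge $ij$ of $H$ with $i<j$, we do the following.

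- In $g$, turn one leaf of each $(i,j,a,b)$ with $a\ne b$ into a variable.
- In $G$, attach one extra leaf to $(i,j,0,0)$.

Place all leaves in a new class, immediately before their neighbors. By Lemma 6, both graphs are 19-thin.

Suppose that $\kappa$ is a 3-coloring of $H$. For each edge $ij$, substitute two nonadjacent vertices for the variable at $(i,j,\kappa(i),\kappa(j))$. Substitute one vertex for every other variable. Any permutations with $\pi_i(0)=\kappa(i)$ give an isomorphism from $G$ to the result.

Conversely, consider an isomorphism from $G$ to a graph obtained from $g$ by substitution. The vertices of $K$ are exactly the non-leaves of $G$, and they are non-leaves in the second graph. So the isomorphism maps $K$ onto $K$, and all remaining vertices are leaves. Both graphs exceed $K^+$ by fewer than $m^2$ vertices. Hence the number of leaves at a vertex determines its cell, and the isomorphism acts on $K$ by some $\pi_1,\dots,\pi_m$.

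For an edge $ij$, the image of $(i,j,0,0)$ has an extra leaf, so it carried a variable. Thus $\pi_i(0)\ne\pi_j(0)$, and $i\mapsto\pi_i(0)$ is a 3-coloring. □

From now on, fix a bound $h\ge1$ on the number of variables. For a vertex set $M$, let $N(M)$ be the set of its neighbors outside $M$.

**Definition 7:** A *fragment* of $G$ is a nonempty set $M$ such that $N(M)$ is a clique, possibly empty, that is completely joined to $M$. A *contraction* of $G$ is a pattern obtained by shrinking zero or more disjoint, mutually nonadjacent, connected fragments to variables.

In a pattern, delete all variables and their neighbors, and let $K$ be a remaining component. It is a *spare part at* a variable $x$ if, in the pattern, each of its vertices has exactly the neighbors $N(x)$ outside $K$. The *core* of a pattern is obtained by deleting all its spare parts.

Deleting a spare part neither creates nor destroys any other spare part.

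**Lemma 7:** A pattern matches $G$ if and only if it is obtained, up to isomorphism, by deleting some spare parts from a contraction of $G$. If $G$ has $n$ vertices, its connected fragments and its contractions with at most $h$ variables can be listed, up to automorphisms of $G$, in $n^{O(h)}$ time.

*Proof.* If $G$ arises from $g$ by substitution, shrink one component of each substituted graph. The other components become spare parts, and deleting them leaves $g$. Conversely, assign each deleted spare part to a variable at which it lies. Substituting for each variable the disjoint union of its fragment and its assigned parts recovers $G$.

For the listing, guess for each connected fragment $K$ a vertex $z\in K$ and the number $t=|N(K)|$. Let $N$ consist of $t$ neighbors of $z$ of largest degree, with ties broken arbitrarily. Take the component of $G-N$ that contains $z$, and discard invalid guesses.

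To see that this suffices, put $C=K\cup N(K)$. Closed neighborhoods of vertices in $K$ are contained in $C$, and those of vertices in $N(K)$ contain $C$. So $N$ and $N(K)$ differ only among neighbors of $z$ whose closed neighborhood equals $C$. Every permutation of these vertices is an automorphism of $G$. It fixes the other chosen fragments and their neighborhoods pointwise, because those fragments avoid $C$. □

**Theorem 4:** For fixed $k$ and $h$, it is decidable in polynomial time whether a linear graph pattern $g$ with at most $h$ variables matches a graph $G$ with $\mathrm{lw}(G)\le k$.

*Proof.* Try every contraction $f$ listed by Lemma 7 and every bijection between the variables of $g$ and $f$. Check the following two conditions.

1. The bijection extends to an isomorphism of the cores.
2. At each variable, the multiset of isomorphism types of spare parts of $g$ is contained in the corresponding multiset of $f$.

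These conditions say exactly that $g$ is obtained from $f$ by deleting spare parts. Each test compares a colored induced subgraph of $G$ with another graph, so Theorem 2 applies. □

## 6. Minimally Generalized Linear Graph Patterns

Let $S$ be a finite nonempty set of graphs. A pattern $g$ with at most $h$ variables is *minimally generalized* for $S$ if $S\subseteq L(g)$ and no pattern $g'$ with at most $h$ variables satisfies $S\subseteq L(g')\subsetneq L(g)$.

**Lemma 8:** If $L(g')\subseteq L(g)$, then $g'$ is obtained from $g$, up to isomorphism, by substituting patterns for variables.

*Proof.* A *module* is a vertex set whose members have the same neighbors outside it. Substitute a path on $|V(g)|+3$ vertices for every variable of $g'$. The resulting graph is in $L(g)$, so it is divided into $|V(g)|$ modules, one for each vertex of $g$. The modules of constants are singletons.

Each substituted path has two vertices in one of these modules. A path on at least four vertices has no proper module of size at least two, so the whole path lies in that module. Shrinking the paths back to variables gives the required substitution. □

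As in [28], we specialize a pattern step by step, using a set of basic patterns. Fix $G_1\in S$. The set $\mathcal B$ consists of

- the pattern with two isolated variables;
- for each connected fragment $K$ of $G_1$, the graph $G_1[K]$ together with one isolated variable;
- for each such $K$, the cores of the contractions of $G_1[K]$ with at most $h$ variables, except the pattern that is a single variable.

The last item includes $G_1[K]$ itself. By Lemma 7, $\mathcal B$ can be listed up to isomorphism in polynomial time.

**Algorithm MINL$_h$**

Start with the pattern $g$ that is a single variable. Look for a variable $x$ and some $p\in\mathcal B$ such that $g[x/p]$ has at most $h$ variables and matches every member of $S$. If they exist, replace $g$ by $g[x/p]$ and repeat. Otherwise output $g$.

**Theorem 5:** For fixed $k$ and $h$, given a finite nonempty set $S$ of graphs of ladder-width at most $k$, Algorithm MINL$_h$ finds in polynomial time a minimally generalized pattern for $S$ among the linear graph patterns with at most $h$ variables.

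*Proof.* Give constants weight 2 and variables weight 1. Each replacement increases the total weight, which is at most $2|V(G_1)|$. Theorem 4 now gives the time bound.

Let $g$ be the output. Suppose that $S\subseteq L(g')\subsetneq L(g)$, where $g'$ has at most $h$ variables. By Lemma 8, $g'\cong g[x_1/p_1,\dots,x_l/p_l]$, and some $p_i$ is not a single variable. Since $g'$ matches $G_1$, each $p_i$ gives rise to a fragment $M_i$ of $G_1$, and $p_i$ matches $G_1[M_i]$.

First suppose that some $p_i$ has a component $K$ without variables. Then $K$ is a connected fragment of $G_1$. Let $p=K$ if $p_i=K$. Otherwise let $p$ be $K$ together with an isolated variable. The pattern $g[x_i/p]$ has no more variables than $g$.

Now suppose that every component of every $p_j$ has a variable. Choose $p_i$ that is not a single variable. If it is disconnected, let $p$ consist of two isolated variables. If it is connected, then so is $M_i$, and we let $p$ be the core of $p_i$. By Lemma 7, this is the core of a contraction of $G_1[M_i]$. It is not a single variable, because neighbors of variables remain in the core. In both subcases, $g[x_i/p]$ has no more variables than $g'$.

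In every case $p\in\mathcal B$ and $L(p_i)\subseteq L(p)$. Hence $S\subseteq L(g')\subseteq L(g[x_i/p])$, and the algorithm would not have stopped at $g$. □

Theorems 4 and 5 apply to probe interval graphs, with no partition into probes and nonprobes given. They apply to outerplanar graphs, which have bounded treewidth and hence bounded rank-width. They also apply to chordal graphs of bounded leafage, which have bounded thinness [7].

## 7. Conclusions and Future Work

Isomorphism is decidable in polynomial time on every class of bounded ladder-width. This extends the tractability of interval graph isomorphism to every fixed thinness, by an algorithm that also covers bounded rank-width and circular-arc graphs. On all these classes, linear patterns with boundedly many variables can be matched and minimally generalized in polynomial time.

The exponent of the running time depends on $k$ through the theorems of Ramsey and Jordan, and it is very large. We do not know whether isomorphism is fixed-parameter tractable in the thinness. For patterns with arbitrarily many variables, Theorem 3 shows hardness at thinness 19. The complexity at thinness 2, and in particular for probe interval graphs, is not settled here.
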